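\documentclass[onecolumn,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[noadjust]{cite}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\N}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\ten}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Dinf}{D^{\mathrm{inf}}}
\newcommand{\Dreg}{D^{\mathrm{inf},\infty}}
\newcommand{\ketbra}[1]{|#1\rangle\langle#1|}
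\allowdisplaybreaks

\begin{document}

\title{Which Alternative Channels Make Adversarial\\ Hypothesis Testing Single-Letter?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper classifies the finite-dimensional alternative channels for which adversarial hypothesis testing needs no regularization. The Stein exponent equals the one-use minimum output divergence against every null channel if and only if the output set of the alternative is \emph{spectral}: its states share a block form $\bigoplus_j a_j\otimes\omega_j$ with fixed $\omega_j$, and membership depends only on the eigenvalues of the $a_j$. For every other alternative, there are constant null channels for which no finite number of uses gives the exponent. The same class determines when the Chernoff exponent against every null state is the worst pairwise one. For a classical-quantum (CQ) channel, the condition is that the outputs commute. Without it, the single-letter formula stated for CQ channels by Hayashi, Cheng and Gao can be too large by an unbounded factor, already for two letters and a qubit output. The underlying structure theorem holds for all compact convex sets of states. It implies that, among convex resource theories closed under tensor products whose free states have full joint support and are mixtures of pure free states, block coherence is the only one whose relative entropy is additive on all tensor powers.
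\end{abstract}

\section{Introduction}\label{sec:intro}

A test between a null state $\rho$ and an alternative state $\sigma$ is an operator $0\le T\le I$. It errs with probability $\tr((I-T)\rho)$ under the null (type I) and with probability $\tr(T\sigma)$ under the alternative (type II). Given $n$ copies and a fixed bound $\eps\in(0,1)$ on the first error, the best second error decays at the rate $D(\rho\|\sigma)$ \cite{HP,ON}. This rate is \emph{single-letter}, since it is computed from one copy.

In adversarial hypothesis testing, the hypotheses are two channels, the null $\N_1$ and the alternative $\N_2$. All systems in this paper are finite-dimensional. Alice supplies the input to $n$ uses and tries to make Bob's test fail. Hayashi, Cheng and Gao \cite{HCG} distinguish two settings.

\underline{\textbf{Setting I}: Bob is informed.} His test may depend on Alice's input state.

\underline{\textbf{Setting II}: Bob is not informed.} One test has to work for all inputs.

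\noindent Three divergences govern these settings:
\begin{align}
D(\N_1\|\N_2)&:=\min_{\xi}D(\N_1(\xi)\|\N_2(\xi)),\\
\Dinf(\N_1\|\N_2)&:=\min_{\xi,\xi'}D(\N_1(\xi)\|\N_2(\xi')),\\
\Dreg(\N_1\|\N_2)&:=\lim_{n\to\infty}\frac1n\Dinf(\N_1^{\ten n}\|\N_2^{\ten n}).\label{eq:reg}
\end{align}
They satisfy $D\ge\Dinf\ge\Dreg$. The first is the Stein exponent of Setting I with i.i.d.\ inputs \cite{HCG,FCCGH}. For general inputs the exponent is $\Dreg$, both in Setting II \cite{FFF} and in Setting I \cite{HCG,FCCGH}.

The basic question is when the limit in \eqref{eq:reg} can be dropped, that is, when
\begin{align}\label{eq:SL}
\Dreg(\N_1\|\N_2)=\Dinf(\N_1\|\N_2).
\end{align}
This holds for classical channels \cite{BHLP} and for constant alternatives \cite{FCCGH}, but not in general \cite{FFF2}. It is stated in \cite[Theorems 1, 6 and 10]{HCG} that $\Dinf$ is the exponent of Setting II for all channels when the inputs are i.i.d., and for general inputs when the channels are classical-quantum (CQ) or begin with a measurement in an orthonormal basis. These statements do not hold in that generality. Their proofs apply an inequality for normalized states to operators multiplied by $e^{nr}$. Examples that require regularization were already known for composite i.i.d.\ and arbitrarily varying hypotheses \cite{BBH,MSW,BRT}, and the later paper \cite{FCCGH} gives a regularized expression for the i.i.d.\ case of Setting II.

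We find exactly the alternatives for which the statements are true. Call a convex set of states \emph{spectral} if its elements have the form
\begin{align}\label{eq:block}
\sigma=\bigoplus_j a_j\ten\omega_j
\end{align}
with fixed states $\omega_j$, and the set is invariant under all rotations $a_j\mapsto U_ja_jU_j^\dagger$. Our main result (Theorem~\ref{thm:main}) is that
\begin{align}\label{eq:main}
\eqref{eq:SL}\text{ holds for every }\N_1\quad\Longleftrightarrow\quad\text{the set of outputs of }\N_2\text{ is spectral}.
\end{align}
No symmetry is assumed on the left, so additivity alone forces both the block form and the unitary invariance. There is also no intermediate class of channels with a two-letter or $k$-letter formula. If the output set is not spectral, then for some constant null every finite term in \eqref{eq:reg} exceeds the limit.

The same class appears in symmetric testing. The Chernoff exponent equals the worst pairwise exponent for every null state exactly when the output set is spectral (Theorem~\ref{thm:chernoff}). For finite families of states, the pairwise formula was conjectured in \cite{AM} and disproved in \cite{MSW}. We also show that, in input and output dimension at least two, \eqref{eq:SL} fails on an open dense subset of the pairs of channels with disjoint output sets (Theorem~\ref{thm:generic}).

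For a CQ channel with a finite alphabet, \eqref{eq:main} says that the outputs must commute, and two uses suffice to witness a failure (Theorem~\ref{thm:cq}). The ratio $\Dinf/\Dreg$ is unbounded even for two letters and a qubit output (Example~\ref{ex:ratio}). If Bob is told a label of each input letter, the number of labels needed to restore the single-letter formula for all nulls is the chromatic number of the graph of non-commuting outputs (Theorem~\ref{thm:label}). See Table~\ref{tab}.

\begin{table}[t]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Alternative & Equality for every null & Holds if and only if & \\
\midrule
quantum-quantum (QQ) & $\Dreg=\Dinf$ & the output set is spectral & Theorem~\ref{thm:main}\\
QQ & $\Dreg=D$ & the channel is constant or onto & Proposition~\ref{prop:informed}\\
CQ, Bob non-informed & $\Dreg=\Dinf$ & all outputs commute & Theorem~\ref{thm:cq}\\
CQ, Bob given labels & $\Dreg=\Dinf$ (labels in the output) & outputs with equal labels commute & Theorem~\ref{thm:label}\\
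\bottomrule
\end{tabular}
\caption{\textnormal{The alternatives whose Stein exponent is a one-use divergence against every null.}}\label{tab}
\end{table}

The structural part of the proof works for an arbitrary compact convex set of states, so it also constrains resource theories. The relative entropy of coherence is additive \cite{WY}, while those of entanglement and magic are not \cite{VW,DNKB}. Theorem~\ref{thm:resource} explains this contrast. Suppose that the free sets are compact and convex, are closed under tensor products, contain a positive definite state, and are generated by pure states. Then the relative entropy is additive on all tensor powers only for block coherence.

The closest earlier work is that of Beigi, Rubboli and Tomamichel \cite{BRT}. They decide additivity for a \emph{given} state by a condition on its one-copy optimizer. Their criterion is our starting point (Lemma~\ref{lem:BRT}), and the task here is to determine all sets that satisfy it for every state. Additivity was known for several special spectral sets, including commuting families and the states fixed by a conditional expectation; see \cite{HT,BBH,GR,BRT}. The form \eqref{eq:block} is that of Koashi and Imoto \cite{KI}, and its link with modular invariance goes back to Takesaki \cite{Tak}. In Takesaki's theorem the invariant object is an algebra. Here only a convex set is given, and the main new steps are to construct an algebra acting on its span (Lemma~\ref{lem:algebra}) and to show that the unitaries of this algebra preserve the set (Proposition~\ref{prop:structure}).

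Section~\ref{sec:QQ} treats QQ channels and contains the structure theorem. Sections~\ref{sec:CQ} and \ref{sec:resource} treat CQ channels and resource theories. Section~\ref{sec:disc} discusses the scope of the results.

\section{Single-Letter Exponents for QQ Channels}\label{sec:QQ}

\subsection{Preliminaries and Results}

Logarithms are natural, $\cD(\cH)$ is the set of states on $\cH$, and channels map $\cB(\cH_A)$ to $\cB(\cH_B)$. Orthogonality and distances between operators refer to the Hilbert--Schmidt inner product. For a compact set of states $\cS$, put $D(\rho\|\cS):=\min_{\sigma\in\cS}D(\rho\|\sigma)$. This is lower semicontinuous in $\rho$. By subadditivity, the limit in \eqref{eq:reg} is an infimum.

Fix $\eps\in(0,1)$. The optimal type II error in Setting II is
\[
\beta_n:=\min_{0\le T\le I}\Big\{\max_{S}\tr\big(T\N_2^{\ten n}(S)\big)\ \Big|\ \max_R\tr\big((I-T)\N_1^{\ten n}(R)\big)\le\eps\Big\},
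\]
where $R,S\in\cD(\cH_A^{\ten n})$. We write $\beta_n^{\rm iid}$ when $R$ and $S$ are restricted to tensor powers. Fang, Fawzi and Fawzi \cite[Theorem 1]{FFF} proved that
\begin{align}\label{eq:FFF}
\lim_{n\to\infty}-\frac1n\log\beta_n=\Dreg(\N_1\|\N_2).
\end{align}
If $\N_1$ is constant and $d=\dim\cH_A$, then
\begin{align}\label{eq:deF}
\beta_n^{\rm iid}\le\beta_n\le(n+1)^{d^2}\beta_n^{\rm iid}.
\end{align}
Indeed, an optimal test for i.i.d.\ inputs can be averaged over permutations. Against such a test, $S$ may be taken permutation invariant. Every such $S$ is at most $(n+1)^{d^2}$ times a mixture of tensor powers \cite{CKR}.

Let $\cS$ be a nonempty compact convex set of states. Its \emph{support} $\cK$ is the span of the supports of its elements. A state is \emph{faithful} if its support is $\cK$. All relative interior points of $\cS$ are faithful. Powers and logarithms of faithful states are taken on $\cK$.

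\begin{defn}\label{def:spectral}
The set $\cS$ is \emph{spectral} if there are a decomposition $\cK=\bigoplus_j\cL_j\ten\cR_j$ and positive definite states $\omega_j$ on $\cR_j$ such that:
\begin{enumerate}
\item[(S1)] every $\sigma\in\cS$ has the form $\bigoplus_ja_j\ten\omega_j$ with $a_j\ge0$ on $\cL_j$;
\item[(S2)] $U\cS U^\dagger=\cS$ for every unitary of the form $U=\bigoplus_jU_j\ten I$.
\end{enumerate}
\end{defn}

\begin{theorem}[Classification]\label{thm:main}
Let $\N_2$ be a channel with output set $\cS=\N_2(\cD(\cH_A))$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Dreg(\N_1\|\N_2)=\Dinf(\N_1\|\N_2)$ for every channel $\N_1$.
\item[(b)] $-\frac1n\log\beta_n^{\rm iid}\to\Dinf(\N_1\|\N_2)$ for every channel $\N_1$.
\item[(c)] For every constant channel $\N_1$ there is a $k$ with $\Dreg(\N_1\|\N_2)=\frac1k\Dinf(\N_1^{\ten k}\|\N_2^{\ten k})$.
\item[(d)] $\sigma^{it}\cS\sigma^{-it}=\cS$ for every faithful $\sigma\in\cS$ and every $t\in\mathbb R$.
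\item[(e)] $\cS$ is spectral.
\end{enumerate}
If they fail, there is a nonempty open subset of $\cD(\cK)$ whose states, used as constant nulls, violate the equality in (c) for every $k$.
\end{theorem}

\begin{exam}
Constant, depolarizing and erasure channels have spectral output sets, and so do all channels with commuting outputs. For a qubit, the spectral sets are the points, the segments on a diameter of the Bloch ball, and the balls centered at $I/2$. Hence partial dephasing and partial amplitude damping do not satisfy the conditions of Theorem~\ref{thm:main}.
\end{exam}

For symmetric testing, put $Q_s(\rho,\sigma):=\tr(\rho^{1-s}\sigma^s)$, $C(\rho,\sigma):=-\log\inf_{0<s<1}Q_s(\rho,\sigma)$, and
\[
P_n(\rho):=\min_{0\le T\le I}\Big\{\tr\big((I-T)\rho^{\ten n}\big)+\max_S\tr\big(T\N_2^{\ten n}(S)\big)\Big\}.
\]

\begin{theorem}[Chernoff exponent]\label{thm:chernoff}
Let $\N_2$ have output set $\cS$. Then $-\frac1n\log P_n(\rho)\to\min_{\sigma\in\cS}C(\rho,\sigma)$ for every $\rho\in\cD(\cH_B)$ if and only if $\cS$ is spectral.
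\end{theorem}

\begin{theorem}[Generic failure]\label{thm:generic}
Let $\dim\cH_A,\dim\cH_B\ge2$. Among the pairs $(\N_1,\N_2)$ with disjoint output sets, those with $\Dreg(\N_1\|\N_2)<\Dinf(\N_1\|\N_2)$ contain an open dense subset. The same is true among such pairs of entanglement-breaking channels.
\end{theorem}

The last result of this section says when correlated inputs never help Alice against an informed Bob.

\begin{prop}[Setting I]\label{prop:informed}
The equality $\Dreg(\N_1\|\N_2)=D(\N_1\|\N_2)$ holds for every $\N_1$ if and only if the output set of $\N_2$ is a single point or all of $\cD(\cH_B)$.
\end{prop}

\subsection{Additivity implies modular invariance}\label{sec:opt}

In this subsection and the next, $\cS$ is any nonempty compact convex set of states, and operators act on its support $\cK$. For $\sigma\in\cS$, define the closed convex cone
\[
N(\sigma):=\{Y=Y^\dagger\mid\tr(\sigma Y)=0,\ \tr(\tau Y)\le0\text{ for all }\tau\in\cS\}.
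\]
When a faithful $\sigma$ has been fixed, we write $Z_t:=\sigma^{-it}Z\sigma^{it}$ for any operator $Z$.

For $0<s<1$, consider the probability measure on $\mathbb R$ and its Fourier transform given by
\begin{align}\label{eq:mu}
d\mu_s(t)=\frac{\sin(\pi s)\,dt}{s(\cosh(2\pi t)+\cos(\pi s))},\qquad
\int e^{iwt}d\mu_s(t)=\frac{\sinh(sw/2)}{s\sinh(w/2)}.
\end{align}
Define $\mu_0$ by letting $s\to0$ in both formulas. The density and the Fourier transform are strictly positive. In an eigenbasis of $\sigma$, the map $Z\mapsto\int Z_t\,d\mu_s(t)$ multiplies each entry by a positive number. It is therefore a bijection of the Hermitian operators, and it preserves $\tr(\sigma Z)$. Comparing \eqref{eq:mu} with the divided differences of $\log x$ and $x^s$ gives the known formulas (see \cite{SBT,BRT})
\begin{align}
\frac d{du}\Big|_{u=0}\tr\big(G\log(\sigma+uW)\big)&=\int\tr\big(W(\sigma^{-\frac12}G\sigma^{-\frac12})_t\big)\,d\mu_0(t),\label{eq:dlog}\\
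\frac d{du}\Big|_{u=0}\tr\big(G(\sigma+uW)^s\big)&=s\int\tr\big(W(\sigma^{\frac{s-1}2}G\sigma^{\frac{s-1}2})_t\big)\,d\mu_s(t).\label{eq:dpow}
\end{align}
Let $\rho,\sigma$ be faithful and put $X=\sigma^{-1/2}\rho\sigma^{-1/2}$, so that $X_t\ge0$ and $\tr(\sigma X_t)=1$. By \eqref{eq:dlog}, the initial derivative of the relative entropy along the segment from $(\rho^{\ten n},\sigma^{\ten n})$ to a pair of states $(\Omega,\Sigma)$ is
\begin{align}\label{eq:der}
\tr\big((\Omega-\rho^{\ten n})(\log\rho^{\ten n}-\log\sigma^{\ten n})\big)+1-\int\tr\big(\Sigma X_t^{\ten n}\big)\,d\mu_0(t).
\end{align}

Call a faithful state $\rho$ \emph{$n$-additive} for $\cS$ if
\begin{align}\label{eq:nadd}
D\big(\rho^{\ten n}\|(1-u)\tau^{\ten n}+u\tau'^{\ten n}\big)\ge nD(\rho\|\cS)\qquad\text{for all }\tau,\tau'\in\cS,\ u\in[0,1].
\end{align}
Call it \emph{additive} if this holds for all $n$. Thus we allow Alice only mixtures of two i.i.d.\ inputs, the same kind of input that is used in \cite{HCG} to compare Settings I and II. The next lemma is essentially contained in \cite[Lemma 6 and Theorem 10]{BRT}.

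\begin{lemma}[\cite{BRT}]\label{lem:BRT}
Let $\rho$ and $\sigma\in\cS$ be faithful, with $X$ as above. Then $\sigma$ attains $D(\rho\|\cS)$ if and only if $\int X_t\,d\mu_0(t)-I\in N(\sigma)$. In that case:
\begin{enumerate}
\item[(i)] if $\rho$ is $n$-additive, then $\int(\tr\tau X_t)^n\,d\mu_0(t)\le1$ for all $\tau\in\cS$;
\item[(ii)] if $\rho$ is additive, then $\tr(\tau X_t)\le1$ for all $\tau\in\cS$ and $t\in\mathbb R$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from convexity and \eqref{eq:der} with $n=1$ and $\Omega=\rho$. For (i), the derivative \eqref{eq:der} must be nonnegative for $\Omega=\rho^{\ten n}$ and $\Sigma=\tau^{\ten n}$. For (ii), let $n\to\infty$ in (i). The function $t\mapsto\tr(\tau X_t)$ is continuous and nonnegative, and $\mu_0$ has positive density.
\end{proof}

The condition from which we derive the structure of $\cS$ is the following:
\begin{align}
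\text{for every faithful $\sigma\in\cS$, the real span of $N(\sigma)$ is invariant under all maps $Y\mapsto Y_t$.}\tag{M}\label{eq:M}
\end{align}

\begin{lemma}\label{lem:M}
Let $c>0$. If every faithful $\rho$ with $D(\rho\|\cS)<c$ is additive, then \eqref{eq:M} holds. If $\cS$ is a polytope, it suffices that these states are $2$-additive.
\end{lemma}
\begin{proof}
Let $\sigma\in\cS$ be faithful and $Y\in N(\sigma)$. Let $Z$ be the Hermitian solution of $Y=\int Z_t\,d\mu_0(t)$. Then $\tr(\sigma Z)=0$. For small $\delta>0$, the operator $\rho=\sigma^{1/2}(I+\delta Z)\sigma^{1/2}$ is a faithful state with $D(\rho\|\sigma)<c$. Here $X=I+\delta Z$, so $\sigma$ attains $D(\rho\|\cS)$ by Lemma~\ref{lem:BRT}. If $\rho$ is additive, part (ii) gives $Z_t\in N(\sigma)$ for all $t$. Hence $Y_r=\int Z_{t+r}\,d\mu_0(t)\in N(\sigma)$ for all $r$.

Now let $\cS$ be a polytope, and let $F$ be the face that has $\sigma$ in its relative interior. The span of $N(\sigma)$ is the space $F^\perp$ of Hermitian operators orthogonal to $F$. Indeed, $N(\sigma)\subset F^\perp$. Conversely, some element of $N(\sigma)$ is strictly negative on all vertices outside $F$, and adding a large multiple of it moves any element of $F^\perp$ into $N(\sigma)$.

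For $\tau\in F$, the function $\tr(\tau X_t)$ has mean $1$ under $\mu_0$. If $\rho$ is $2$-additive, its second moment is at most $1$, so it is identically $1$. Thus $Z_t\in F^\perp$ for all $t$, and $Y_r\in F^\perp$ for all $r$.
\end{proof}

\subsection{Modular invariance implies the spectral form}

For $\sigma>0$, the map $\Delta_\sigma(x)=\sigma x\sigma^{-1}$ is a positive definite operator on $\cB(\cK)$. So a complex subspace is invariant under $\Delta_\sigma$ if and only if it is invariant under all $\Delta_\sigma^{it}$, and if and only if it is invariant under $\log\Delta_\sigma=[\log\sigma,\cdot\,]$.

\begin{lemma}\label{lem:algebra}
Let $V=V^\dagger$ be a complex subspace of $\cB(\cK)$ that contains an operator $\sigma>0$. Suppose that $aVa^{-1}=V$ for every invertible $a\in V$. Then the algebra $\cM$ generated by $V\sigma^{-1}$ is a unital $*$-algebra, $\Delta_\sigma(\cM)=\cM$, and $[\cM,V]\subset V$.
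\end{lemma}
\begin{proof}
Put $\cA=V\sigma^{-1}$ and $\Delta=\Delta_\sigma$. Since $\Delta(V)=V$, we have $\Delta(\cA)=\cA$ and $\cA^\dagger=\sigma^{-1}V=\cA$. Also $I\in\cA$. This proves the first two claims. It remains to show that $\cM$ lies in the linear space
\[
\mathfrak g:=\{b\in\cB(\cK)\mid[b,V]\subset V\}.
\]

Let $x\in\cA$. For small $u$, the operator $g_u=I+ux=(\sigma+ux\sigma)\sigma^{-1}$ satisfies $g_uVg_u^{-1}=V$. For $v\in V$, differentiation gives
\[
\frac d{du}\,g_uvg_u^{-1}=\big[x(I+ux)^{-1},\,g_uvg_u^{-1}\big]\in V.
\]
Hence $x(I+ux)^{-1}\in\mathfrak g$ for all small $u$, and so $x^k\in\mathfrak g$ for all $k\ge1$. By polarization,
\begin{align}\label{eq:sym}
\sum_{\pi}x_{\pi(1)}\cdots x_{\pi(k)}\in\mathfrak g\qquad(x_1,\dots,x_k\in\cA),
\end{align}
where $\pi$ runs over all permutations. The case $k=1$ also gives, for $x,y\in\cA$,
\begin{align}\label{eq:swap}
xy-y\Delta(x)=[x,y\sigma]\sigma^{-1}\in\cA.
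\end{align}

We finish with a reordering argument of Poincar\'e--Birkhoff--Witt type. Let $\cA_k$ be the span of the products of $k$ elements of $\cA$. We know that $\cA_1\subset\mathfrak g$. Assume that $\cA_{k-1}\subset\mathfrak g$. The space $\cA$ has a basis of eigenvectors of $\Delta$, and their eigenvalues are positive. Let $x_1,\dots,x_k$ be such eigenvectors. By \eqref{eq:swap}, exchanging two adjacent factors multiplies their product by a positive number modulo $\cA_{k-1}$. Therefore
\[
x_{\pi(1)}\cdots x_{\pi(k)}\in c_\pi\,x_1\cdots x_k+\cA_{k-1}\qquad\text{with }c_\pi>0.
\]
Since $\sum_\pi c_\pi\ne0$, \eqref{eq:sym} gives $x_1\cdots x_k\in\mathfrak g$. Thus $\cA_k\subset\mathfrak g$ for all $k$, and $\cM\subset\mathfrak g$.
\end{proof}

\begin{prop}\label{prop:structure}
A nonempty compact convex set of states that satisfies \eqref{eq:M} is spectral.
\end{prop}
\begin{proof}
Let $V$ and $V_h$ be the complex and real spans of $\cS$. The affine hull of $\cS$ is $E=\{v\in V_h\mid\tr v=1\}$, with direction space $E_0=\{v\in V_h\mid\tr v=0\}$. We write $V_h^\perp$ for the orthogonal complement of $V_h$ among the Hermitian operators.

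\medskip\noindent{\bf Step 1.} We show that
\begin{align}\label{eq:conj}
aVa^{-1}=V\qquad\text{for every invertible }a\in V.
\end{align}
If $\sigma$ is in the relative interior of $\cS$, then $N(\sigma)=V_h^\perp$. Unitary conjugation preserves orthogonality, so \eqref{eq:M} gives $\Delta_\sigma^{it}(V)=V$, and hence $\sigma V\sigma^{-1}=V$. The positive multiples of such $\sigma$ form a nonempty open subset of $V_h$. For fixed $v\in V$, consider the polynomial map
\[
V\to\cB(\cK)/V,\qquad a\mapsto a\,v\operatorname{adj}(a),
\]
where $\operatorname{adj}$ is the adjugate. It vanishes on that open subset. Since $V=V_h+iV_h$, it vanishes on all of $V$. This proves \eqref{eq:conj}.

\medskip\noindent{\bf Step 2.} We prove (S1). Fix a relative interior point $\sigma_0$, and let $\cM$ be the algebra that Lemma~\ref{lem:algebra} associates with it. As a unital $*$-algebra, it has the form $\cM=\bigoplus_j\cB(\cL_j)\ten I_{\cR_j}$. The map $[\log\sigma_0,\cdot\,]$ preserves $\cM$, and every derivation of $\cM$ is inner. So $\log\sigma_0=h+h'$ with $h\in\cM$ and $h'$ in the commutant of $\cM$. Taking Hermitian parts, we may assume that $h$ and $h'$ are Hermitian. Then $e^{h'}=\bigoplus_jI\ten w_j$ with $w_j>0$, and
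\[
V\subset\cM\sigma_0=\cM e^he^{h'}=\cM e^{h'}.
\]
This is (S1) with $\omega_j=w_j/\tr w_j$.

\medskip\noindent{\bf Step 3.} Fix a Hermitian $H\in\cM$. By Lemma~\ref{lem:algebra}, $i[H,v]\in E_0$ for $v\in E$, and conjugation by $e^{iuH}$ preserves $E$. Call $\nu\in E_0$ an \emph{outer normal} at $\sigma\in\cS$ if $\tr(\nu(\tau-\sigma))\le0$ for all $\tau\in\cS$. We claim that
\begin{align}\label{eq:tangent}
\tr(\nu[H,\sigma])=0\qquad\text{for every }\sigma\in\cS\text{ and every outer normal $\nu$ at }\sigma.
\end{align}
At relative interior points $\nu=0$, so only the relative boundary matters.

First let $\sigma$ be a \emph{smooth} boundary point, that is, one whose outer normals form a single ray. Any $Y\in N(\sigma)\setminus V_h^\perp$ defines a nonconstant affine function $\tr(Y\,\cdot\,)$ on $E$ whose maximum on $\cS$ is attained at $\sigma$. On $E_0$, the functional $\tr(\nu\,\cdot\,)$ is then a multiple of $\tr(Y\,\cdot\,)$. Since $\tr(Y[H,\sigma])=\tr(H[\sigma,Y])$, it suffices to find one such $Y$ that commutes with $\sigma$.

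If $\sigma$ is not faithful, take $Y$ to be minus the projection onto $\ker\sigma$. If $\sigma$ is faithful, smoothness gives $N(\sigma)=\mathbb R_+Y+V_h^\perp$ for a nonzero $Y\in V_h$. The isometries $\Delta_\sigma^{it}$ preserve $V_h$ by \eqref{eq:conj}, and they preserve $\mathbb RY+V_h^\perp$ by \eqref{eq:M}. Hence $Y_t=\pm Y$ for each $t$. By continuity $Y_t=Y$, so $[\sigma,Y]=0$.

For a general boundary point $\sigma$, let $g$ be the gauge of $\cS$ in $E$ centered at $\sigma_0$. It is a finite convex function with $\cS=\{g\le1\}$. The outer normals at $\sigma$ are the nonnegative multiples of the subgradients of $g$ at $\sigma$ \cite[Corollary 23.7.1]{Roc}. These subgradients form the closed convex hull of the limits of $\nabla g(v_m)$, where $v_m\to\sigma$ through points of differentiability \cite[Theorem 25.6]{Roc}. By homogeneity, the $v_m$ can be moved along rays from $\sigma_0$ to the boundary, where they are smooth points. Thus $\tr(\nabla g(v_m)[H,v_m])=0$. Taking limits and convex combinations proves \eqref{eq:tangent}.

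\medskip\noindent{\bf Step 4.} We prove (S2). For $v\in E$, let $p(v)$ be the nearest point of $\cS$. Then $\nu=v-p(v)$ is an outer normal at $p(v)$. The squared distance to $\cS$ is differentiable on $E$ with gradient $2\nu$. Its derivative along the flow $v\mapsto e^{iuH}ve^{-iuH}$ is
\[
2i\tr(\nu[H,v])=2i\tr(\nu[H,\nu])+2i\tr(\nu[H,p(v)])=0,
\]
by cyclicity of the trace and \eqref{eq:tangent}. So the flow preserves $\cS$. Every unitary of $\cM$ has the form $e^{iH}$, and (S2) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: the Stein exponent}

We first show that spectral sets are additive. The commutation relation in the next proof is familiar from the convex analysis of unitarily invariant functions \cite{Lew}.

\begin{lemma}\label{lem:flat}
Let $\cS$ be spectral, let $\sigma\in\cS$ be faithful, and let $0\le s<1$. If $X$ is Hermitian and $\int X_t\,d\mu_s(t)-I\in N(\sigma)$, then $\tr(\tau X_t)\le1$ for all $\tau\in\cS$ and $t\in\mathbb R$.
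\end{lemma}
\begin{proof}
Put $Y=\int X_t\,d\mu_s(t)-I$ and $\sigma=\bigoplus_ja_j\ten\omega_j$. Define $y_j$ by $\tr(Y\bigoplus_jb_j\ten\omega_j)=\sum_j\tr(y_jb_j)$ for all $b_j$. By (S2), for all Hermitian $h_j$ the function $u\mapsto\sum_j\tr(y_je^{iuh_j}a_je^{-iuh_j})$ is maximal at $u=0$. Differentiating gives $[y_j,a_j]=0$. For $\tau=\bigoplus_jb_j\ten\omega_j\in\cS$, it follows that
\[
\tr(\tau Y_r)=\sum_j\tr(y_ja_j^{ir}b_ja_j^{-ir})=\tr(\tau Y).
\]
The function $f(t)=\tr(\tau X_t)$ is a finite linear combination of exponentials $e^{iwt}$. We have just shown that $\int f(t+r)\,d\mu_s(t)$ does not depend on $r$. The Fourier transform \eqref{eq:mu} has no zeros, so $f$ is constant. Its value is $1+\tr(\tau Y)\le1$.
\end{proof}

Let $h_\cS(X):=\max_{\tau\in\cS}\tr(\tau X)$. We consider states $\Sigma$ on $\cK^{\ten n}$ such that
\begin{align}\label{eq:polar}
\tr(\Sigma X^{\ten n})\le h_\cS(X)^n\qquad\text{for all }X\ge0.
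\end{align}
This is a form of the polar condition of \cite{FFFAEP}. If $\cS$ is the output set of $\N_2$, then every output of $\N_2^{\ten n}$ is supported on $\cK^{\ten n}$ and satisfies \eqref{eq:polar}, because $0\le\N_2^\dagger(X)\le h_\cS(X)I$.

\begin{lemma}\label{lem:super}
Let $\cS$ be spectral and let $\Sigma$ satisfy \eqref{eq:polar}. For every $n$-partite state $\Omega$ with average one-site marginal $\rho$,
\[
D(\Omega\|\Sigma)\ge nD(\rho\|\cS).
\]
\end{lemma}
\begin{proof}
We may assume that $\Omega$ is supported on $\cK^{\ten n}$, since otherwise the left side is infinite. Suppose first that $\rho$ is faithful. A minimizer $\sigma$ of $D(\rho\|\cdot)$ on $\cS$ is then faithful, and Lemmas~\ref{lem:BRT} and \ref{lem:flat} give $h_\cS(X_t)\le1$. The first term in \eqref{eq:der} vanishes, because $\log\rho^{\ten n}-\log\sigma^{\ten n}$ is a sum of identical one-site terms. The integral is at most $1$ by \eqref{eq:polar}. So the derivative \eqref{eq:der} is nonnegative, and joint convexity gives $D(\Omega\|\Sigma)\ge nD(\rho\|\sigma)$.

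In general, mix both $\Omega$ and $\Sigma$ with $\sigma_0^{\ten n}$, with weight $\delta$, where $\sigma_0\in\cS$ is faithful. This preserves \eqref{eq:polar}, makes the average marginal faithful, and does not increase the relative entropy. Let $\delta\to0$ and use lower semicontinuity of $D(\cdot\|\cS)$.
\end{proof}

\begin{lemma}\label{lem:finite}
Let $\N_1$ be constant with output $\rho$, and suppose that $\rho$ is faithful for the output set $\cS$ of $\N_2$. Put $d_n=\Dinf(\N_1^{\ten n}\|\N_2^{\ten n})$. If $d_k/k=\Dreg(\N_1\|\N_2)$ for some $k$, then $d_n=nd_1$ for all $n$. In particular, $\rho$ is additive.
\end{lemma}
\begin{proof}
Since $\rho^{\ten n}$ is positive definite on $\cK^{\ten n}$, the function $\Sigma\mapsto-\tr(\rho^{\ten n}\log\Sigma)$ is strictly convex where it is finite. So the optimal output $\Sigma_n$ is unique, and hence permutation invariant. The hypothesis and subadditivity give $d_{2k}=2d_k$. Therefore $\Sigma_{2k}=\Sigma_k\ten\Sigma_k$.

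Let $\Sigma^{(j)}$ be the $j$-site marginal of $\Sigma_k$. For $j<k$, the marginals of $\Sigma_{2k}$ on the sites $1,\dots,j+1$ and on the sites $1,\dots,j,k+1$ agree. Thus $\Sigma^{(j+1)}=\Sigma^{(j)}\ten\Sigma^{(1)}$. It follows that $\Sigma_k=(\Sigma^{(1)})^{\ten k}$ with $\Sigma^{(1)}\in\cS$, so $d_k\ge kd_1$. Hence $\inf_nd_n/n=d_1$, and subadditivity gives $d_n=nd_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(e)$\Rightarrow$(a). The average marginal of an output of $\N_1^{\ten n}$ is an output of $\N_1$. So Lemma~\ref{lem:super} gives $\Dinf(\N_1^{\ten n}\|\N_2^{\ten n})\ge n\Dinf(\N_1\|\N_2)$.

(a)$\Rightarrow$(b). The lower bound on the exponent follows from $\beta_n^{\rm iid}\le\beta_n$ and \eqref{eq:FFF}. The upper bound is Stein's lemma for a pair of outputs that attains $\Dinf$.

(b)$\Rightarrow$(c). By \eqref{eq:FFF} and \eqref{eq:deF}, we can take $k=1$.

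(c)$\Rightarrow$(e). By Lemma~\ref{lem:finite}, every faithful state is additive. Apply Lemma~\ref{lem:M} and Proposition~\ref{prop:structure}.

(e)$\Rightarrow$(d). On $\cS$, conjugation by $\sigma^{it}$ agrees with conjugation by $\bigoplus_ja_j^{it}\ten I$.

(d)$\Rightarrow$(e). Condition (d) makes $N(\sigma)$ invariant under $Y\mapsto Y_t$, so Proposition~\ref{prop:structure} applies.

Finally, if $\cS$ is not spectral, then Lemma~\ref{lem:M} and Proposition~\ref{prop:structure} give a faithful $\rho$ that violates \eqref{eq:nadd}. The mixture in that violation is positive definite on $\cK^{\ten n}$. So the left side of \eqref{eq:nadd} is continuous in $\rho$, while the right side is lower semicontinuous. The violation therefore persists in a neighborhood of $\rho$. By Lemma~\ref{lem:finite}, no faithful state in this neighborhood satisfies the equality in (c) for any $k$.
\end{proof}

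\subsection{Proof of Theorem \ref{thm:chernoff}: the Chernoff exponent}

We use the quantum Chernoff bound \cite{Aud,NS}. It says that the least sum of the two errors for states $\Omega,\Sigma$ is at most $Q_s(\Omega,\Sigma)$ for every $s\in(0,1)$, and that for tensor powers its exponent is $C(\Omega,\Sigma)$.

Let $G>0$ on $\cK$, let $\sigma\in\cS$ be faithful, and put $X=\sigma^{\frac{s-1}2}G\sigma^{\frac{s-1}2}/\tr(G\sigma^s)$. By \eqref{eq:dpow},
\begin{align}\label{eq:derQ}
\frac d{du}\Big|_{u=0}\tr\Big(G^{\ten n}\big((1-u)\sigma^{\ten n}+u\Sigma\big)^s\Big)=s\,(\tr G\sigma^s)^n\Big(\int\tr(\Sigma X_t^{\ten n})\,d\mu_s(t)-1\Big).
\end{align}

\medskip\noindent{\bf Step 1.} Let $\cS$ be spectral, and let $\sigma$ maximize the concave function $\tr(G\sigma^s)$ on $\cS$. Then $\sigma$ is faithful. Otherwise, mixing in a faithful state with weight $u$ would gain at least a constant times $u^s$ from the kernel and lose only $O(u)$. By \eqref{eq:derQ} with $n=1$ and Lemma~\ref{lem:flat}, we have $h_\cS(X_t)\le1$. Now \eqref{eq:polar}, \eqref{eq:derQ} and concavity give
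\[
\tr(G^{\ten n}\Sigma^s)\le\Big(\max_{\sigma\in\cS}\tr G\sigma^s\Big)^n
\]
for all outputs $\Sigma$ of $\N_2^{\ten n}$. By continuity this holds for all $G\ge0$, and in particular for the compression of $\rho^{1-s}$ to $\cK$. Exchanging the minimum and the maximum in $P_n$, we obtain
\[
P_n(\rho)^{1/n}\le\inf_s\max_{\sigma\in\cS}Q_s(\rho,\sigma)=\max_{\sigma\in\cS}\inf_sQ_s(\rho,\sigma).
\]
The equality is the minimax theorem, since $Q_s$ is convex in $s$ and is concave and continuous in $\sigma$. The Chernoff bound for a worst pair gives the matching lower bound on $P_n(\rho)$.

\medskip\noindent{\bf Step 2.} Suppose that $\cS$ is not spectral. By Proposition~\ref{prop:structure}, there are a faithful $\sigma\in\cS$ and a $Y\in N(\sigma)$ such that some $Y_t$ lies outside $N(\sigma)$. Let $m$ be half the least eigenvalue of $\sigma$, and put $\eta=\sqrt m/(1+\sqrt m)$. For $s\in[\eta,1-\eta]$, solve $Y=\int Z^{(s)}_t\,d\mu_s(t)$ and define the state
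\[
\rho_s\propto\Big(\sigma^{\frac{1-s}2}(I+\delta Z^{(s)})\sigma^{\frac{1-s}2}\Big)^{\frac1{1-s}}.
\]
Here $\delta>0$ is so small that $I+\delta Z^{(s)}>0$ and $\rho_s\ge mI$ on the whole interval. For $G=\rho_s^{1-s}$ we have $X=I+\delta Z^{(s)}$. Hence $\rho_s\ne\sigma$, and \eqref{eq:derQ} shows that $\sigma$ maximizes $Q_s(\rho_s,\cdot)$ on $\cS$.

The function $\phi(r)=Q_r(\rho_s,\sigma)$ has $\phi(0)=\phi(1)=1$. Expanding in the two eigenbases gives $m\kappa\le\phi''\le\kappa$ on $[0,1]$, where $\kappa=\tr(\log\rho_s-\log\sigma)^2>0$. So $\phi$ has a unique minimizer $r=r(s)$, which is continuous in $s$. Taylor's formula at $r$ gives $r^2\ge m(1-r)^2$ and $(1-r)^2\ge mr^2$, that is, $r(s)\in[\eta,1-\eta]$. Choose a fixed point $s=r(s)$ and put $\rho=\rho_s$. Then $(s,\sigma)$ is a saddle point of $Q$, so $\min_{\tau\in\cS}C(\rho,\tau)=C(\rho,\sigma)$.

If all $Z_t^{(s)}$ were in $N(\sigma)$, then all $Y_t$ would be as well. So $\tr(\tau X_t)>1$ for some $\tau\in\cS$ and some $t$. For large $k$, the derivative \eqref{eq:derQ} with $n=k$ and $\Sigma=\tau^{\ten k}$ is therefore positive. Put $\Sigma_u=(1-u)\sigma^{\ten k}+u\tau^{\ten k}$. The function $Q_r(\rho^{\ten k},\Sigma_u)$ is smooth on $[0,1]\times[0,\frac12]$, and at $u=0$ its only minimizer in $r$ is $s$. Hence its minimum over $r$ strictly increases for small $u>0$. Letting Alice repeat $\Sigma_u$, we get
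\[
\liminf_{n\to\infty}-\frac1n\log P_n(\rho)\le\frac1kC(\rho^{\ten k},\Sigma_u)<\min_{\tau\in\cS}C(\rho,\tau).
\]
This proves Theorem~\ref{thm:chernoff}.\hfill$\square$

\subsection{Proofs of Theorem \ref{thm:generic} and Proposition \ref{prop:informed}}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
The channels form a convex set with nonempty interior in the affine space of linear maps that preserve Hermiticity and trace. So do the entanglement-breaking channels, by \cite{GB}. It suffices to consider interior pairs. Their Choi operators are positive definite, so each term in \eqref{eq:reg} is continuous and $\Dreg$ is upper semicontinuous. Thus $\Dreg<\Dinf$ is an open condition. We prove density by two perturbations.

Take an interior pair with disjoint output sets, and let $\rho=\N_1(\xi)$ and $\sigma=\N_2(\xi')$ attain $\Dinf$. Put $L=\log\rho-\log\sigma$ and $\bar X=\int X_t\,d\mu_0(t)$, with $X=\sigma^{-1/2}\rho\sigma^{-1/2}$. Neither $L$ nor $\bar X$ is scalar, since $\rho\ne\sigma$. By \eqref{eq:der} and joint convexity, optimality of $(\xi,\xi')$ is equivalent to the conditions
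\begin{align}\label{eq:KKT}
\xi\text{ minimizes }\tr(L\,\N_1(\cdot)),\qquad\xi'\text{ maximizes }\tr(\bar X\N_2(\cdot)).
\end{align}

\noindent{\bf Step 1.} We arrange that $[\rho,\sigma]\ne0$. Choose non-commuting states $\rho',\sigma'$ close to $\rho,\sigma$, with corresponding operators $L',\bar X'$. The traceless part of $L$ is nonzero. So there is a linear map $\Theta$ of the traceless Hermitian operators, close to the identity, with $\tr(L'\Theta(v))=\tr(Lv)$. Replace $\N_1$ by the map given on states by $\rho'+\Theta(\N_1(\cdot)-\rho)$. Modify $\N_2$ in the same way, using $\bar X$ and $\bar X'$. The new pair is close to the old one, sends $(\xi,\xi')$ to $(\rho',\sigma')$, and satisfies \eqref{eq:KKT}.

\medskip\noindent{\bf Step 2.} Suppose that $[\rho,\sigma]\ne0$ and that \eqref{eq:SL} holds. Then $\rho$ is additive, so Lemma~\ref{lem:BRT} gives $\N_2^\dagger(X_t)\le I$. Since $\tr(\xi'\N_2^\dagger(X_t))=1$, we get
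\begin{align}\label{eq:eig}
\N_2^\dagger(X_t)\,\xi'=\xi'\qquad\text{for all }t.
\end{align}
The continuous curve $X_t$ is not constant, and it has constant trace and norm. The real span of $I$ and $\bar X$ has at most two points with a given trace and norm. So some $X_{t_0}$ has a nonzero component $K$ orthogonal to this span.

Choose orthonormal eigenvectors $e,f$ of $\xi'$ with $\xi'e\ne0$, and put $J=|e\rangle\langle f|+|f\rangle\langle e|$. Then $\tr(J\xi')=0$ and $J\xi'\ne0$. Replace $\N_2$ by $\N_2+\delta\tr(J\,\cdot\,)K$ with small $\delta\ne0$. This changes neither $\N_2(\xi')$ nor $\N_2^\dagger(\bar X)$, so $(\xi,\xi')$ remains optimal. But the left side of \eqref{eq:eig} at $t_0$ changes by $\delta\tr(K^2)J\xi'\ne0$. Hence \eqref{eq:SL} fails for the new pair.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:informed}]
If $\cS$ is a point, then $D=\Dinf=\Dreg$ by Theorem~\ref{thm:main}. If $\cS=\cD(\cH_B)$, then the correspondence $\xi\mapsto\{\xi'\mid\N_2(\xi')=\N_1(\xi)\}$ has a closed graph and nonempty convex values. It has a fixed point by Kakutani's theorem, so all three divergences vanish.

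Otherwise, take a state $\rho'\notin\cS$ and its nearest point $\rho\in\cS$. The segment from $\rho$ to $\rho'$ meets $\cS$ only at $\rho$. Since $\N_2$ is not constant, some unit vector $e$ has $\N_2(\ketbra e)\ne\rho$. Define on states
\[
\N_1(\xi)=\langle e|\xi|e\rangle\rho+(1-\langle e|\xi|e\rangle)\rho'.
\]
Then $\Dreg=\Dinf=0$. The equation $\N_1(\xi)=\N_2(\xi)$ would force $\xi=\ketbra e$, so it has no solution. By compactness, $D(\N_1\|\N_2)>0$.
\end{proof}

\section{Single-Letter Exponents for CQ Channels}\label{sec:CQ}

Let $W_1:x\mapsto\rho_x$ and $W_2:x\mapsto\sigma_x$ be CQ channels on a finite alphabet $\cX$, extended linearly to distributions. We identify each with the QQ channel that first measures in a basis indexed by $\cX$. This leaves the sets of outputs unchanged, for general and for i.i.d.\ inputs.

\subsection{Bob non-informed}

\begin{theorem}\label{thm:cq}
If the states $\sigma_x$ commute, then for every $W_1$ the Stein exponent of Setting II, with general or i.i.d.\ inputs, is
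\begin{align}\label{eq:cq}
\min_{p,q}D(W_1(p)\|W_2(q)).
\end{align}
If they do not commute, then for every $c>0$ there are a state $\rho$ and a distribution $Q$ on $\cX^2$ such that
\[
\tfrac12D\big(\rho^{\ten2}\|W_2^{\ten2}(Q)\big)<\min_qD(\rho\|W_2(q))<c.
\]
For the constant null $\rho$, both exponents are then strictly smaller than \eqref{eq:cq}.
\end{theorem}
\begin{proof}
The output set is the polytope $\cS=\operatorname{conv}\{\sigma_x\}$. If the $\sigma_x$ commute, then $\cS$ is spectral with one-dimensional blocks, and Theorem~\ref{thm:main} applies.

Conversely, suppose that $\cS$ is spectral. The connected group in (S2) permutes the finitely many vertices, so it fixes each of them. All their blocks $a_j$ are then scalar, and the vertices commute. Thus non-commuting outputs violate \eqref{eq:M}, by Proposition~\ref{prop:structure}. Lemma~\ref{lem:M} now gives a faithful $\rho$ with $D(\rho\|\cS)<c$ that is not $2$-additive. The last claim follows from \eqref{eq:FFF} and \eqref{eq:deF}.
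\end{proof}

The next example shows that the failure is not a small correction. It does not use the structure theorem.

\begin{exam}[An unbounded ratio]\label{ex:ratio}
Let $\theta>0$, $\lambda=\theta^2/(1+\theta^2)$, and $v_z=|0\rangle+z\theta|1\rangle$ for $z\in\mathbb C$. Take $\cX=\{1,-1\}$ and
\[
\sigma_x=\frac{\ketbra{v_x}}{1+\theta^2},\qquad\rho_x=\rho=\frac{\ketbra{v_i}}{1+\theta^2}.
\]
We claim that
\begin{align}\label{eq:ratio}
\Dinf(W_1\|W_2)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda),\qquad\Dreg(W_1\|W_2)\le8\lambda.
\end{align}
The ratio of these quantities diverges as $\theta\to0$.

The state $\rho$ is pure, and its real part is $\bar\sigma=\frac12(\sigma_1+\sigma_{-1})=\operatorname{diag}(1-\lambda,\lambda)$. Every invertible $\sigma\in\cS$ has a real symmetric logarithm. So $D(\rho\|\sigma)=-\tr(\bar\sigma\log\sigma)$, which is least at $\sigma=\bar\sigma$. The two singular outputs give infinite divergence. This proves the first formula.

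Now let $T$ have errors at most $\eps$ and $\beta$. Consider the holomorphic function
\[
\Phi(w)=\sqrt T\,v_{z}^{\ten n},\qquad z=\tfrac12(w+w^{-1}),\quad w\ne0,
\]
and put $r=1+\sqrt2$. If $|w|=1$, then $z\in[-1,1]$, so $v_z^{\ten n}$ is a convex combination of the vectors $v_{x_1}\ten\cdots\ten v_{x_n}$. Hence $\|\Phi(w)\|^2\le\beta(1+\theta^2)^n$. If $|w|=r^2$, then $|z|\le3$ and $\|\Phi(w)\|^2\le(1+9\theta^2)^n$. At $w=ir$ we have $z=i$ and $\|\Phi(w)\|^2\ge(1-\eps)(1+\theta^2)^n$. Hadamard's three-circle theorem gives
\[
\beta\ge(1-\eps)^2\Big(\frac{1+\theta^2}{1+9\theta^2}\Big)^n=(1-\eps)^2(1+8\lambda)^{-n}.
\]
With \eqref{eq:FFF}, this proves the second formula in \eqref{eq:ratio}.
\end{exam}

\subsection{Bob partially informed}

Let $f$ map $\cX$ onto a set of labels, and suppose that Bob learns $f(x)$ for each letter that Alice sends. He then performs a Setting II test between the effective channels $W_i^f:x\mapsto\ketbra{f(x)}\ten W_i(x)$. The block form of their outputs gives
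\begin{align}\label{eq:label}
\Dinf(W_1^f\|W_2^f)=\min_\ell\ \min_{p,q\text{ on }f^{-1}(\ell)}D(W_1(p)\|W_2(q)).
\end{align}

\begin{theorem}\label{thm:label}
The Stein exponent with general inputs equals \eqref{eq:label} for every $W_1$ if and only if $[\sigma_x,\sigma_y]=0$ whenever $f(x)=f(y)$. Hence the least number of labels with this property is the chromatic number of the graph that joins $x$ and $y$ when $[\sigma_x,\sigma_y]\ne0$.
\end{theorem}
\begin{proof}
Under the stated condition the outputs of $W_2^f$ commute, and Theorem~\ref{thm:cq} applies. Conversely, suppose that two letters with label $\ell$ have non-commuting outputs. Then $\dim\cH_B\ge2$, so no polytope contains all states. For each other label, let $W_1$ be constant on its letters, with a value outside the convex hull of their alternative outputs. The corresponding terms in \eqref{eq:label} exceed some $c>0$.

On the letters with label $\ell$, let $W_1$ be the state $\rho$ that Theorem~\ref{thm:cq} provides for these letters and this $c$. Then $\ell$ attains the minimum in \eqref{eq:label}. Alice obtains a strictly smaller exponent by repeating the two-letter distribution $Q$.
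\end{proof}

For injective $f$, this recovers the exponent $\min_xD(\rho_x\|\sigma_x)$ of \cite[Theorem 8]{HCG} for a fully informed Bob.

\section{Additive Relative Entropies of Resource}\label{sec:resource}

A \emph{theory} is a sequence of compact convex sets $\cF_k\subset\cD(\cH^{\ten k})$ such that $\cF_k\ten\cF_l\subset\cF_{k+l}$ and $\cF_1$ contains a positive definite state. We call it \emph{additive} if
\[
D(\rho^{\ten n}\|\cF_{kn})=nD(\rho\|\cF_k)\qquad\text{for all }k,n\text{ and all }\rho\in\cD(\cH^{\ten k}).
\]
\emph{Block coherence} \cite{Abe} is the following theory. There are orthogonal projections $P_j$ with sum $I$, and $\cF_k$ consists of all states that commute with every $P_{j_1}\ten\cdots\ten P_{j_k}$.

\begin{theorem}\label{thm:resource}
Let $(\cF_k)$ be a theory.
\begin{enumerate}
\item[(a)] If it is additive, then every $\cF_k$ is spectral.
\item[(b)] The converse holds if $h_{\cF_{kn}}(X^{\ten n})\le h_{\cF_k}(X)^n$ for all $k,n$ and all $X\ge0$.
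\item[(c)] If every $\cF_k$ is the convex hull of a set of pure states, then the theory is additive if and only if it is block coherence.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\cS=\cF_k$, the mixtures in \eqref{eq:nadd} belong to $\cF_{kn}$. So (a) follows from Lemma~\ref{lem:M} and Proposition~\ref{prop:structure}. Part (b) follows from Lemma~\ref{lem:super} and closure under tensor products.

For (c), recall that the relative entropy from a state to the set of all block-diagonal states is the increase in entropy under the pinching onto the blocks. This shows that block coherence is additive.

Conversely, let the theory be additive, so that each $\cF_k$ is spectral. A pure state of the form \eqref{eq:block} lies in one block, and that block has $\dim\cR_j=1$. The pure states of $\cF_k$ span $\cH^{\ten k}$, so every block contains one. By (S2), all pure states in each block belong to $\cF_k$. Thus $\cF_k$ is the set of all states that are block diagonal for some projections $P^{(k)}_\alpha$.

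Write $P_j=P_j^{(1)}$. Each $P^{(k)}_\alpha$ commutes with all $k$-fold tensor products of elements of $\cF_1$. It is therefore a sum of projections $P_{j_1}\ten\cdots\ten P_{j_k}$. Take a pure state $\psi$ with nonzero weight on every $P_j$, and measure $\psi^{\ten k}$. Then $kD(\psi\|\cF_1)$ is the Shannon entropy of the outcome $(j_1,\dots,j_k)$, and $D(\psi^{\ten k}\|\cF_k)$ is that of the coarser outcome $\alpha$. Merging outcomes of positive probability strictly lowers the entropy. So no outcomes are merged, and the theory is block coherence.
\end{proof}

The argument also applies to a single level. If $\cF_1$ is generated by pure states and is not the set of all block-diagonal states for some decomposition, then some state on $\cH$ violates additivity. This covers the separable states in all local dimensions at least two, and the stabilizer polytopes, since these sets span all operators without containing all states.

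\section{Discussions}\label{sec:disc}

The single-letter formulas stated in \cite{HCG} for a non-informed Bob are valid for all nulls exactly when the alternative has a spectral output set. The formula for an informed Bob and a CQ channel is valid without restriction, and the classification shows why: revealing the input letter makes the effective outputs commute. In this sense the distinction between CQ and QQ channels emphasized in \cite{HCG} goes beyond the value of the exponent. Knowledge of the letters also decides whether regularization is needed.

The classification concerns validity for \emph{all} nulls. A non-spectral alternative can still be additive against particular nulls, and for a given null state this is decided by the criterion of \cite{BRT}. We do not compute the exponent when it is not single-letter. Finally, the proof uses finite dimension and convexity in an essential way. It does not cover infinite-dimensional outputs or non-convex composite i.i.d.\ hypotheses.

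\end{document}
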